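# Online Imitation Learning Can Match the Best Grammar: Distillation Without Realizability or Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) is believed to help most when the student cannot represent the expert. Yet known guarantees in this regime typically assume coverage and optimize over the student class by enumeration, while efficient query algorithms need the expert itself to be essentially low-rank. We give an online algorithm that makes no assumption on the expert. In quasi-polynomial time, it outputs a standalone student whose total variation or squared Hellinger distance to the expert is within $\epsilon$ of that of the best probabilistic context-free grammar of a given size. The approximation factor is one at every horizon and every level of misspecification. The result holds for all sum-product networks with a known family of possible scopes, including hidden Markov models, and it extends to the reverse-KL objective of on-policy distillation. Under the noisy parity assumption, no offline learner achieves the total variation guarantee in quasi-polynomial time, even if it sees the expert's logits.

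## 1 Introduction

Imitation learning trains a student policy to behave like an expert. In language model post-training, its offline form is supervised fine-tuning on demonstrations. Its online form, such as on-policy distillation, also queries the expert on text that the learner chooses.

When the student class contains the expert, interaction gives no worst-case statistical gain [8]. Zhang, Gai, Kim, Liu and Risteski [23] therefore propose *non-realizability* as the source of its advantage. Their online guarantee assumes that a base model covers the target student, and their estimator maximizes over the whole policy class. They also point out that offline IL is already statistically optimal for minimizing distributional discrepancy [18], and that no computational advantage of interaction had been established there. This leaves a basic question:

> *Given an arbitrary expert, can interaction find a student as good as the best one in an expressive class, without searching through the class?*

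Liu and Moitra [13] give a polynomial-time query algorithm when the expert is itself a hidden Markov model (HMM), or more generally has low rank. Realizability is only one of the restrictions here. Low rank also limits the information that passes from a prefix to its continuation, which excludes deeply nested brackets and long copies.

We answer the question in quasi-polynomial time for *sum-product students*. This class contains HMMs, all probabilistic context-free grammars (PCFGs), and copying. Specifically,

1. Offline IL is computationally intractable for this class under mild misspecification, even with full logits. This follows from a standard parity construction (Section 4).
2. Online IL reaches the best-in-class error plus $\epsilon$ for **every** expert (Theorem 1). It needs no coverage, no parse trees, and no non-degeneracy conditions. The coverage used in the proof is derived by splicing the expert's own responses (Section 5.2).
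3. If coverage holds with coefficient $C$, the running time improves to $(Cn)^{O(\log H)}$, where $n$ bounds the problem parameters and $H$ is the horizon (Theorem 2). To our knowledge, no quasi-polynomial algorithm was known for learning general PCFGs from conditional queries, even under realizability.

## 2 Preliminaries

We write $\mathcal A$ for the vocabulary, $H\ge2$ for the horizon, and $\mathcal A^J$ for the assignments of tokens to positions $J\subseteq[H]$. We count real arithmetic operations at unit cost. Running times are expected times.

### 2.1 Problem Setting

We fix a prompt, so a policy is a distribution on $\mathcal A^H$. Remark 1 treats random prompts. The expert $\pi^{\rm e}$, abbreviated to $p$, is specified by an arbitrary next-token distribution at each prefix.

**Definition 1 (Sum-product students; cf. [16]).** Let $\mathcal I$ be a known family of nonempty subsets of $[H]$. A *network* is a finite set of nodes $v$, each with a scope $J_v\in\mathcal I$ and a distribution $q_v$ on $\mathcal A^{J_v}$. If $|J_v|=1$, then $v$ is a leaf and $q_v$ is arbitrary. Otherwise,
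$$q_v=\sum_{v',v''}\omega_v(v',v'')\,q_{v'}\otimes q_{v''},$$
where $\omega_v$ is a distribution on pairs of nodes whose scopes partition $J_v$. The class $\Pi(\mathcal I,S)$ consists of all $q_v$ with $J_v=[H]$ in networks with at most $S$ nodes.

Sampling from $q_v$ recursively produces a random binary tree with tokens at its leaves. We call it the *trace* of $v$. It has fewer than $2|J_v|$ nodes. The *depth* of $v$ is the largest possible height of its trace.

For example, let $\mathcal I$ be the family of intervals. A PCFG in Chomsky normal form with $N$ nonterminals, conditioned on length $H$, lies in $\Pi(\mathcal I,NH^2)$: use one node for each nonterminal and interval. The grammar may be ambiguous, and HMMs are a special case. Uniform palindromes lie in this class with $S=O(H|\mathcal A|)$, although their prefix–suffix matrix has rank $|\mathcal A|^{H/2}$. Allowing unions of two intervals adds copies $ww$.

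The output of distillation must work without the expert.

**Definition 2 (Model).** A *model with slack $s$* is a program with no oracle access. It evaluates a positive function $\hat g$, and it samples from a distribution that is within a factor $e^{\pm s}$ of $\hat g$ at every point.

### 2.2 Imitation Learning

**Offline IL.** The learner receives independent expert responses, together with the full next-token distribution at each of their prefixes.

**Online IL.** The learner may request the next-token distribution at any prefix. This is the conditional query model of [11]. The two settings differ only in who chooses the prefixes.

We consider the objectives
$$L_{\rm TV}(\pi)=\tfrac12\sum_z|\pi(z)-p(z)|,\qquad L_{\rm H}(\pi)=\sum_z\big(\sqrt{\pi(z)}-\sqrt{p(z)}\big)^2,\qquad L_{\rm KL}(\pi)=D_{\rm KL}(\pi\|p),$$
and $-J_{\rm on}(\pi)=-\mathbb E_{z\sim\pi}f(p(z))$ for an efficiently computable shaping function $f$. For the last two objectives only, we use the bounded-signal assumption of [23]: $|\log p|\le V_{\max}$ or $|f|\le V_{\max}$, respectively.

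Throughout, $n=\max\{S,|\mathcal I|,H,|\mathcal A|,1/\epsilon\}$. The maximum also includes $V_{\max}$ when that assumption is used.

## 3 Related Work

**Online and offline IL.** Interaction provably helps when the expert is noisy [19], and when only its value function is realizable [22]. For reverse KL with full feedback, online and offline learning have the same minimax rates [14]. Under misspecification, Rohatgi et al. [18] obtain a constant approximation factor with an inefficient estimator, and show that next-token objectives lose a factor $\Omega(H)$. For autoregressive linear models, the best dimension-uniform factor of an efficient proper learner is of order $\sqrt H$ [10]. Our student class is different, and our learner is improper.

**Learning sequence models with queries.** The closest work is [11, 13], on low-rank experts, and [9], on experts whose logits are approximately low-rank. These algorithms run in polynomial time, but they impose their structure on the expert. Agnostic guarantees for tensor networks are known given copies of a quantum state [2, 3]. For context-free languages, membership queries do not remove cryptographic hardness under arbitrary example distributions [1]. Positive results use parse information or restrict the grammar, for example to substitutable languages [4].

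**Techniques.** From Liu and Moitra we take three ideas: using relative entropy to prevent compounding errors, averaging conditionals into a reference measure, and simulating probabilities from samples. Exchanging substrings between contexts is the basis of distributional learning [4]. Lemma 1 is classical depth reduction [17, 21]. Lemma 2 adapts the multiplicative iteration of Cover [5] and Csiszár and Tusnády [6]. Lemma 3 is a variant of weak regularity [7, 20]. Our contributions are the coverage result (Proposition 2) and the recursive distiller (Proposition 3).

## 4 Offline IL Is Intractable Under Mild Misspecification

The *noisy parity assumption* at rate $\eta$ concerns samples $(w,\langle s,w\rangle\oplus e)$, where the secret $s$ and each $w$ are uniform bit strings and $e\sim{\rm Bernoulli}(\eta)$. It states that no quasi-polynomial-time algorithm distinguishes these from uniform samples with constant advantage.

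**Proposition 1.** *Fix $\eta\in(0,0.1]$ and make the noisy parity assumption at rate $\eta$. Let $\mathcal I$ be the intervals and let $S$ be a sufficiently large constant multiple of $H$. No quasi-polynomial-time offline learner outputs, with probability $2/3$, a model with slack $0.01$ and $L_{\rm TV}\le0.4$ for every expert with $\inf_{\Pi(\mathcal I,S)}L_{\rm TV}\le2\eta$.*

The construction follows [12, 15]; see Appendix A.1. The errors are fixed inside the expert, so its logits do not expose them. Without the errors, Gaussian elimination learns the same students offline.

## 5 Online IL Competes with Every Sum-Product Student

### 5.1 Main Results

> **Effectiveness of online IL for arbitrary experts**
>
> **Theorem 1.** *Let $L$ be $L_{\rm TV}$ or $L_{\rm H}$. There is an online algorithm that, given $\mathcal I,S,\epsilon$ and access to any expert, runs in time $\exp(O(\log^3H\,\log^2n))$. With probability at least $1-\epsilon$, it outputs a model with slack $\epsilon$ whose sampling distribution $\hat\pi$ satisfies*
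> $$L(\hat\pi)\le\inf_{\pi\in\Pi(\mathcal I,S)}L(\pi)+\epsilon .$$
> *The model's size, evaluation time and sampling time obey the same bound.*
>
> *The result also holds for $L_{\rm KL}$, given a bound $\kappa>\inf_\Pi L_{\rm KL}$ and with $e^\kappa$ included in the maximum defining $n$. For $L_{\rm TV}$, it suffices that each query returns one sampled token.*

The optimal error need not be small. If the best grammar overlaps with one percent of the expert's probability mass, the student achieves that overlap up to $\epsilon$. On the instances of Proposition 1, online IL reaches error $2\eta+\epsilon$.

Coverage affects only the running time.

**Theorem 2.** *Suppose the learner also has next-token access to a policy $\pi^{\rm base}$, which may be the expert, and is given $C\ge1$. Let $L$ be any of the four objectives of Section 2.2. Then the guarantee of Theorem 1 holds in time $(Cn)^{O(\log H)}$, with the infimum restricted to students satisfying $\pi\le C\pi^{\rm base}$ pointwise. In particular, every realizable PCFG expert can be learned in time $n^{O(\log H)}$.*

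For sum-product students, Theorem 2 is an algorithmic counterpart of the finite-sample guarantee in [23, Theorem 3].

**Remark 1 (Decoding and prompts).** The student can be conditioned on any prefix within the same time bound, so it can decode token by token (Appendix A.6). If prompts come from a generator that can be queried, regard the prompt as the first tokens of the sequence. Theorem 1 then applies to the joint distribution. The average total variation error over prompts is at most twice the joint error.

Both theorems are proved in Appendix A.5. The algorithm is mirror descent on $L$: it reweights the current student using expert feedback, and then distills the result into a new model. The next two subsections explain why the distillation step is possible.

### 5.2 Splicing the Expert Creates Coverage

Let $\mathcal J$ consist of the nonempty sets $I\setminus I'$ with $I\in\mathcal I$ and $I'\in\mathcal I\cup\{\emptyset\}$. A *split* of $J$ is a partition of $J$ into two members of $\mathcal J$.

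**Lemma 1.** *Every $q\in\Pi(\mathcal I,S)$ is generated by a network with scopes in $\mathcal J$, with $O(S^3)$ nodes, and with depth at most $D=4\lceil\log_2H\rceil$.*

For $c\in\mathcal A^{[H]\setminus J}$ and $w\in\mathcal A^J$, let $z=(c,w)$ and define
$$p^J_c(w)=\prod_{t\in J}p(z_t\mid z_{<t}).$$
This is the distribution of the tokens in $J$ when the expert generates them and all other tokens are forced to equal $c$. Draw $n^{O(1)}$ contexts $c$ from expert responses, and let $\nu_J$ be the average of the corresponding $p^J_c$. Define the *references* recursively by
$$\rho_J=\tfrac13\nu_J+\tfrac13{\rm Unif}+\tfrac13\operatorname*{avg}_{\text{splits }(J',J'')}\rho_{J'}\otimes\rho_{J''}. \tag{1}$$
If $J$ has no split, the last average is replaced by the uniform distribution. With expert queries, each $\rho_J$ can be sampled, and evaluated by dynamic programming, in time $n^{O(1)}$.

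For a threshold $K$ and a distribution $q$ on $\mathcal A^J$, the *uncovered mass* is
$$u(q)=\sum_w\big(q(w)-K\rho_J(w)\big)_+.$$
For a node $v$, let $U(v)$ be the expected sum of $u(q_t)$ over the nodes $t$ in its trace. We extend $U$ linearly to mixtures of nodes.

**Proposition 2.** *Fix $q\in\Pi(\mathcal I,S)$ and $\epsilon_0=n^{-O(1)}$. There is a threshold $K=\exp(O(D^2\log^2n))$, independent of $p$ and $q$, such that with probability $1-\epsilon_0$ over the references we can write $q=(1-\alpha)q'+\alpha q''$ with the following properties.*

1. *$\sum_z\min\{\alpha q''(z),p(z)\}\le\epsilon_0$.*
2. *If $1-\alpha\ge\epsilon_0$, then $q'$ is a mixture of nodes of a network with scopes in $\mathcal J$, depth at most $D$ and $n^{O(1)}$ nodes, and $U(q')\le\epsilon_0$.*

Thus every student splits into a part that does not help to imitate the expert and a part that the references cover. The second part may still put most of its mass where the expert puts none. The reason is that sub-traces at the same level are conditionally independent. If a trace has a noticeable chance of containing no fragment foreign to the expert, then it rarely contains many. A few such fragments can be absorbed by the product term in (1).

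### 5.3 Distillation Without Loss of Likelihood

**Proposition 3.** *Fix a network with scopes in $\mathcal J$ and depth at most $D$, unknown to the learner. Let $\delta\le1/H$. Let $K$ exceed $(H/\delta)^2$, $n$, $|\mathcal J|$, the number of nodes, and a large absolute constant.*

*There is an algorithm that takes an evaluation oracle for any $g:\mathcal A^J\to(0,\infty)$ with $J\in\mathcal J$ and $\sum g\le1$, and runs in time $K^{O(D)}$. With probability at least $1-K^{O(D)}2^{-K}$, it outputs a model $\hat g$ with slack $(|J|-1)\delta$ and cost $K^{O(D)}$ such that every node $v$ with scope $J$ satisfies*
$$\mathbb E_{q_v}\log\frac{g}{\hat g}\le O\big(|J|\delta+U(v)\,H\log K\big).$$

The input $g$ may be incompressible. Nevertheless, one standalone model nearly matches its likelihood on every covered node simultaneously.

The proof (Appendix A.4) approximates $g$ by a bilinear function across one split, removes the oracle from each factor recursively, and then combines all the splits. The key point is that errors add along the trace. If each level required the square of its parent's accuracy, $\log H$ levels would take exponential time. Multiplicative updates with step size one avoid this loss.

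## 6 Conclusion and Discussion

For a student class that includes recursion, ambiguity and copying, interaction suffices to match the best student for any expert in quasi-polynomial time. Under a standard hardness assumption, offline data with the same logit feedback does not. Misspecification therefore gives online IL a computational advantage even for discrepancy objectives, where offline IL is statistically adequate.

The result has limitations. The running time and the student's size are quasi-polynomial, and the student need not be a grammar. The algorithm queries spliced responses as well as its own rollouts. The class includes HMMs, but we do not claim the result for low-rank models with signed weights. Whether Theorem 1 holds in polynomial time remains open.

## A Proofs and Additional Results

### A.1 Proof of Proposition 1

Let the expert output $(w,F(w))$ for uniform $w\in\{0,1\}^{H-1}$. Here $F(w)=\langle s,w\rangle\oplus e(w)$, and the errors $e(w)$ are independent ${\rm Bernoulli}(\eta)$ bits fixed in advance. The uniform distribution on the pairs $(w,\langle s,w\rangle)$ has a network with $O(H)$ nodes. With probability $1-o(1)$, it is within $2\eta$ of the expert.

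The logits along a demonstration are determined by that demonstration. Hence noisy parity samples simulate the offline data, except for the negligible event of a repeated $w$.

Given the learner's output $\hat g$, put $a_b(w)=\min\{1,2^{H-1}\hat g(w,b)\}$. On a fresh $w$, predict $b$ with probability $\frac12+\frac12(a_b-a_{1-b})$. If the learner succeeds, the accuracy is at least
$$\tfrac12+\sum_z\min\{\hat g(z),p(z)\}-\tfrac12\sum_z\hat g(z)\ge\tfrac12+0.6e^{-0.01}-\tfrac12e^{0.01}>0.58 .$$
On uniform labels, every predictor has accuracy $1/2$. Testing on fresh samples therefore distinguishes the two cases. ∎

### A.2 Proof of Lemma 1

The new nodes are *fragments* $(v,h)$. Here $v$ is an old node, and the hole $h$ is either a possible descendant of $v$ or $\emptyset$, with $J_\emptyset=\emptyset$. The fragment has scope $J_v\setminus J_h$. Its distribution is that of the tokens in this scope, given that $h$ occurs in the trace of $v$. There is no conditioning if $h=\emptyset$.

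Consider a fragment whose scope has size $m\ge2$. Let $t$ be the lowest node of the trace with $|J_t\setminus J_h|>m/2$, where we require $t$ to be an ancestor of $h$ if $h\ne\emptyset$. Let $t',t''$ be its children, with $t'$ on the path to $h$ when there is a hole.

Whether a triple $(t,t',t'')$ occurring in the trace is the selected one depends only on its scopes. So, conditioned on the selected triple, the fragments $(v,t)$, $(t',h)$ and $(t'',\emptyset)$ are independent and have their own fragment distributions.

We discard fragments with empty scope. If three remain, we add a node for the product of the last two, with scope $J_t\setminus J_h$. If only $(t'',\emptyset)$ remains, we substitute its own decomposition.

The first two fragments have size at most $m/2$. So does the third if $h=\emptyset$, and the third never has a hole. Sizes therefore halve within two decompositions, which take at most four levels. There are $O(S^3)$ nodes in total. ∎

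### A.3 Proof of Proposition 2

Take the network of Lemma 1. Let $S'=O(S^3)$ bound its number of nodes, and let $P$ be the distribution of its trace. Choose $\tau=n^{-O(1)}$ with $\tau\le\min\{\epsilon_0^2/(6S'),1/|\mathcal A|\}$ and $1/\tau$ an integer. Use $\tau^{-2}$ contexts in each $\nu_J$, and put $K_0=\tau^{-3}$.

Call a non-leaf node $v$ of a trace *bad* if its string $w$ satisfies $q_v(w)>K_0\nu_{J_v}(w)$. The string of every other node, including every leaf, satisfies $q_v(w)\le3K_0\rho_{J_v}(w)$.

**Step 1: traces that overlap with the expert have no bad nodes.** We claim that, with probability $1-\epsilon_0$, every measure $o\le P$ whose marginal on responses is at most $p$ satisfies
$$o(\text{some node is bad})\le\epsilon_0/2. \tag{2}$$

Fix $v$ with scope $J$. The $P$-probability that $v$ occurs and the response is $(c,w)$ factors as $r_v(c)q_v(w)$, with $\sum_c r_v(c)\le1$. Let $\bar p$ be the expert's marginal on $c$, and define
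$$E_1=\{p^J_c(w)<\tau q_v(w)\},\qquad E_2=\{\bar p(c)<\tau r_v(c)\}.$$
The chain rule gives $p(c,w)=p^J_c(w)\,p^{[H]\setminus J}_w(c)$, so $p(E_1)\le\tau$. Also $p(E_2)\le\tau$.

Let $\theta(w)=\bar p\{c:p^J_c(w)\ge\tau q_v(w)\}$. Outside $E_1\cup E_2$, the $o$-mass of traces in which $v$ has string $w$ is at most $q_v(w)\theta(w)/\tau$. Hence
$$o(v\text{ is bad})\le2\tau+X_v,\qquad X_v=\tau^{-1}\sum_{w\text{ bad for }v}q_v(w)\theta(w),$$
and $X_v$ does not depend on $o$.

A string $w$ is bad only if all the sampled contexts miss the set defining $\theta(w)$. Thus $\mathbb EX_v\le\tau^{-1}\max_\theta\theta(1-\theta)^{\tau^{-2}}\le\tau$. Markov's inequality applied to $\sum_vX_v$ proves (2).

**Step 2: pruning.** Fix the references, and let $\beta_v$ be the $q_v$-probability that $v$ is bad. Let $\Lambda$ be the sum of $\lceil H\beta_v\rceil/H$ over the trace. It takes at most $2H^2+1$ values, and the rounding adds at most $2$. Put
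$$\ell=\log\frac{2(D+1)}{\epsilon_0},\qquad \Lambda_0=(D+1)\ell+2,\qquad \alpha=P(\Lambda>\Lambda_0).$$
Let $q'$ and $q''$ be the response distributions given $\Lambda\le\Lambda_0$ and $\Lambda>\Lambda_0$, respectively.

Given the nodes at one level of the trace, they are bad independently, with probabilities $\beta_v$. If $\Lambda>\Lambda_0$, these probabilities sum to more than $\ell$ at some level. Therefore
$$P(\Lambda>\Lambda_0,\ \text{no bad node})\le(D+1)e^{-\ell}=\epsilon_0/2 .$$
Apply (2) to $o=P\cdot\mathbf 1[\Lambda>\Lambda_0]\min\{1,p(z)/(\alpha q''(z))\}$. Its total mass is then at most $\epsilon_0$, which is item 1.

By the same independence and an exponential moment bound at each level, for any integer $j$ and $b=(D+1)j$,
$$P(\Lambda\le\Lambda_0,\ \text{more than }b\text{ bad nodes})\le(D+1)e^{2\Lambda_0-j}. \tag{3}$$

**Step 3: few bad nodes imply coverage.** Let $q_v^{(b)}(w)$ be the probability that the trace of $v$ yields $w$ and has at most $b$ bad nodes. With $\Gamma=\max\{3K_0,6H|\mathcal J|\}$, we claim that
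$$q_v^{(b)}\le\Gamma^{2b+1}\rho_{J_v}. \tag{4}$$
We may assume $b\le2H$, and we induct on $|J_v|$. The claim is immediate at strings that are not bad for $v$. At a bad string, the left side vanishes if $b=0$. Otherwise it is at most
$$\sum_{v',v''}\omega_v(v',v'')\sum_{b'+b''=b-1}q_{v'}^{(b')}\otimes q_{v''}^{(b'')}\le b\,\Gamma^{2b}\cdot3|\mathcal J|\,\rho_{J_v},$$
by the induction hypothesis and (1). This proves (4).

**Step 4: the pruned network.** Let $P_v$ be the distribution of the trace of $v$. For each possible value $\zeta$ of $\Lambda$ on that trace, create a node $(v,\zeta)$ whose distribution is that of the string of $v$ given $\Lambda=\zeta$. Since $\Lambda$ is additive, these nodes form a network of depth at most $D$. The distribution $q'$ is a mixture of its roots, and its trace has distribution $P(\cdot\mid\Lambda\le\Lambda_0)$.

If $P_v(\Lambda=\zeta)\ge\Gamma^{2b+1}/K$, then (4) gives
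$$u(q_{(v,\zeta)})\le P_v(\text{more than }b\text{ bad nodes}\mid\Lambda=\zeta).$$
The remaining values of $\zeta$ have total $P_v$-probability at most $(2H^2+1)\Gamma^{2b+1}/K$. Summing over the trace and using (3),
$$U(q')\le\frac{2H}{1-\alpha}\Big[(D+1)e^{2\Lambda_0-j}+\frac{(2H^2+1)\Gamma^{2b+1}}K\Big].$$
For $1-\alpha\ge\epsilon_0$, this is at most $\epsilon_0$ with $j=O(D\log n)$ and $\log K=O(D^2\log^2n)$. ∎

### A.4 Proof of Proposition 3

Put $B=H\log K$ and $M=K^3$, so that $B/K\le\delta$. Write $[t]_m$ for $t$ clipped to $[1/m,m]$. Recall that $\rho_J\ge|\mathcal A|^{-H}/3$.

In this subsection, *polynomial* means $K^{O(1)}$, and implicit constants do not depend on the recursion depth. Polynomially many samples estimate the mean of a polynomially bounded function to any prescribed inverse-polynomial accuracy, with failure probability $2^{-K}$. Each estimate uses fresh samples, and there are $K^{O(D)}$ estimates in all. We condition on their success.

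A *routine* maps an oracle for a positive function $g$ with $\sum g\le1$ to a model $\hat g$ with slack at most $1$. It has *error $e\ge0$ on $q$* if it guarantees $\mathbb E_q\log(g/\hat g)\le e$.

#### The iteration

Suppose we have polynomially many routines on $\mathcal A^J$, indexed by $j=1,\dots,N$. Start with $h_j^1={\rm Unif}/N$.

In round $k=1,\dots,K$, we are given positive multipliers $r^k_j$, which may depend on the earlier rounds. We require that the functions $g_j=h^k_jr_j^k$ satisfy
$$g_j\le K^{O(1)}\rho_J,\qquad \sum_j\sum_x g_j(x)\le1+O(\delta). \tag{5}$$
By sampling from $\rho_J$, find numbers $w_j\ge\sum_xg_j(x)$ with $\sum_jw_j\le1+O(\delta)$. Run routine $j$ on $g_j/w_j$, and let $h_j^{k+1}$ be its output multiplied by $w_j/\sum_iw_i$. Each $\mu^k=\sum_jh^k_j$ is a mixture of models, and hence a model with no larger slack.

**Lemma 2.** *If routine $j$ has error $e$ on $q$, then $\frac1K\sum_{k\le K}\mathbb E_q\log r_j^k\le e+O(\delta)$.*

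*Proof.* We have $\mathbb E_q\log(h^k_jr^k_j/h_j^{k+1})\le e+\log\sum_iw_i\le e+O(\delta)$. Sum over $k$ and use $\log(h_j^{K+1}/h_j^1)\le O(B)$. ∎

#### A bilinear approximation

Fix a split $(J_1,J_2)$. Write its strings as $(x,y)$ and its references as $\rho_1,\rho_2$. Call $W(x,y)=\langle a(x),b(y)\rangle$ *bilinear* if the dimension and the entries of $a$ and $b$ are polynomially bounded.

**Lemma 3.** *Let $g$ be positive with $\sum g\le1$, and let $\xi\le1$ be inverse-polynomial. In polynomial time we can construct a bilinear $W$, whose factors are evaluated in polynomial time using $g$ and the references, such that*
$$\mathbb E_{\rho_1\otimes\rho_2}[W]_M\le1+\delta,\qquad \mathbb E_{\rho_1\otimes\rho_2}\big|W-[W]_M\big|\le\xi,$$
*and, for all distributions $q_1,q_2$,*
$$\mathbb E_{q_1\otimes q_2}\log\frac{g}{\rho_1\rho_2[W]_M}\le O\big(\delta+Bu(q_1)+Bu(q_2)\big).$$

*Proof.* Unlabelled expectations are under $\rho_1\otimes\rho_2$. Let $f=[g/(\rho_1\rho_2)]_M$, so that $\mathbb Ef\le1+1/M$. Put $\lambda=2/\xi$, and let $\psi(t)$ be $\lambda M(t-[t]_M)$ clipped to $[-1,1]$. Define the convex function $\varphi$ by $\varphi(1)=0$ and $\varphi'(t)=\log[t]_M+\lambda\psi(t)$. Set
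$$F(W)=\mathbb E[\varphi(W)-W\log f],\qquad \Delta=\log f-\varphi'(W).$$
Then $F\ge-M$, $F(1)\le\log M$, and $\Delta$ is polynomially bounded. The function $\varphi'$ has a polynomial Lipschitz constant, and it is constant on each side of $[-1,M+1]$. Starting from $W=1$, we use two moves.

*Shrinking.* If $\mathbb E[W\Delta]<-1/M$, replace $W$ by $(1-\eta)W$. For $\eta\le1/2$, this changes $F$ by at most $\eta\,\mathbb E[W\Delta]+\eta^2K^{O(1)}$, because $\varphi''$ vanishes outside a bounded interval.

*Adding a product.* Suppose $|\mathbb E[\alpha(x)\beta(y)\Delta]|>1/M$ for some $|\alpha|,|\beta|\le1$. Two applications of Cauchy–Schwarz give
$$\mathbb E_{x',y'}\big[\Delta(x',y')\,c(x',y')\big]>M^{-4},\qquad c(x',y')=\mathbb E_{x,y}[\Delta(x,y)\Delta(x,y')\Delta(x',y)].$$
So $|c(x',y')|\ge K^{-O(1)}$ for an inverse-polynomial fraction of pairs, and sampling finds such a pair. Add $\pm\eta\,\Delta(x,y')\Delta(x',y)$ to $W$, with the sign of $c$. This changes $F$ by at most $-\eta|c|+\eta^2K^{O(1)}$.

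We make a move whenever its estimated correlation reaches half of the stated threshold. With a suitable inverse-polynomial $\eta$, each move lowers $F$ by $K^{-O(1)}$. So the process stops after polynomially many moves, and $W$ is bilinear. Each new coordinate of $a(x)$ is computed from $f(x,y')$, the earlier coordinates, and stored numbers. The same holds for $b$. At termination,
$$\mathbb E[W\Delta]\ge-1/M,\qquad |\mathbb E[\alpha(x)\beta(y)\Delta]|\le1/M\quad\text{for all }|\alpha|,|\beta|\le1. \tag{6}$$

Write $G=[W]_M$ and $\psi=\psi(W)=\psi_+-\psi_-$. Pointwise,
$$W\log\frac fG\le G\log\frac fG\le f-G,\qquad W\psi\ge M\psi_+-\frac{\psi_-}M+|W-G|-\frac1{\lambda M}.$$
Taking $\alpha=\beta=1$ in (6) gives $\lambda\mathbb E\psi_-\le1/M+2\log M+\lambda\mathbb E\psi_+$. Substituting these bounds into the first inequality of (6) yields
$$\mathbb EG+(M-1/M)\lambda\mathbb E\psi_++\lambda\mathbb E|W-G|\le1+\frac{4+2\log M}M\le1+\delta .$$
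This proves the first two claims, and also that $\lambda\mathbb E\psi_+\le4/M$.

Let $\tilde q_i=\min\{q_i,K\rho_i\}$. Since $\log(f/G)=\Delta+\lambda\psi$, inequality (6) gives
$$\sum_{x,y}\tilde q_1\tilde q_2\log(f/G)\le5K^2/M=5/K.$$
We have $g\le\rho_1\rho_2f$ except on $\{g>M\rho_1\rho_2\}$, and this set has $\tilde q_1\otimes\tilde q_2$-mass at most $K^2/M=1/K$. The measure $q_1\otimes q_2-\tilde q_1\otimes\tilde q_2$ has mass at most $u(q_1)+u(q_2)$. On both exceptional parts, use the pointwise upper bound $O(B)$ on the logarithms. ∎

#### Removing the oracle from one factor

In the next lemma, $\sigma_0$ is used to control total mass and $\sigma_1$ to control likelihood.

**Lemma 4.** *Let $\rho$ be the reference for $x$, and let $\sigma_0,\sigma_1$ be distributions on $y$ that we can sample. Let $m\ge M$ and $1/\xi$ be polynomial, with $Km^3\sqrt\xi\le\delta$. Let $W=\langle a,b\rangle$ be bilinear, with*
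$$\mathbb E_{\rho\otimes\sigma_0}[W]_m\le1+O(\delta),\qquad\mathbb E_{\rho\otimes\sigma_i}\big|W-[W]_m\big|\le\xi\quad(i=0,1).$$
*With polynomially many calls to a routine on $x$, we can construct a model $\mu$ and a bilinear $W'=\langle\bar a(x),(b(y),1)\rangle$ in which $\bar a$ needs no oracle. They have the following properties.*

1. *For every $x$, we have $\mathbb E_{\sigma_0}[W']_{m^2}\le1+O(\delta)$ and $\mathbb E_{\sigma_i}|W'-[W']_{m^2}|\le2m\sqrt\xi$ for $i=0,1$.*
2. *Suppose the routine has error $e$ on $q_1$. Let $q_2$ be any of $K$ distributions fixed in advance, and put $u_2=\sum_y(q_2-K\sigma_1)_+$. Then*
$$\mathbb E_{q_1\otimes q_2}\log\frac{\rho\,[W]_m}{\mu\,[W']_{m^2}}\le e+O\big(\delta+Bu(q_1)+Bu_2\big).$$

*Proof.* Append a coordinate $1$ to $b$ and a coordinate $0$ to $a$. Let $R\ge1$ bound all their entries. Put $\beta=\min\{q_2/\sigma_1,K\}$ on the support of $\sigma_1$.

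*Sampling.* Draw lists $Y_0,Y_1$ of $N$ samples from $\sigma_0,\sigma_1$, respectively, and index the samples by $j$. For $\|\theta\|_\infty\le Rm$, $m'\in\{m,m^2\}$ and $t=\langle\theta,b(y)\rangle$, consider these functions of $y$:
$$[t]_{m'},\qquad |t-[t]_{m'}|,\qquad\text{and, on }Y_1\text{ only,}\qquad \beta\log[t]_{m'},\qquad\beta.$$
They are polynomially bounded and polynomially Lipschitz in $\theta$. By Hoeffding's inequality and a grid over $\theta$, a polynomial $N$ makes all their sample means accurate to within $\xi$.

*The polytope.* Let $\mathcal P$ be the set of pairs $(\theta,G)$ with
$$\|\theta\|_\infty\le Rm,\quad m^{-2}\le G_j\le m^2,\quad\frac1N\sum_{j\in Y_0}G_j=1,\quad\frac1N\sum_{j\in Y_0\cup Y_1}\big|G_j-\langle\theta,b(y_j)\rangle\big|\le m\sqrt\xi .$$
Call $x$ *regular* if $\frac1N\sum_{j\in Y_0\cup Y_1}|W-[W]_m|(x,y_j)\le\sqrt\xi$. By Markov's inequality, the irregular strings have $\rho$-mass at most $3\sqrt\xi$.

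Let $t_j(x)=[W(x,y_j)]_m$ for regular $x$, and $t_j(x)=1/m$ otherwise. Put $\ell(x)=\frac1N\sum_{j\in Y_0}t_j(x)$. Then $\mathbb E_\rho\ell\le1+O(\delta)$. Moreover, $t(x)/\ell(x)$ is the $G$-part of a point of $\mathcal P$. For regular $x$, take $\theta=a(x)/\ell(x)$. Otherwise, take the unit vector of the appended coordinate.

*The multipliers.* Run the iteration with one copy of the routine for each $j\in Y_1$. In round $k$, let $(\theta^k(x),G^k(x))\in\mathcal P$ approximately maximize
$$\sum_{j\in Y_1}\frac{h_j^k(x)}{\mu^k(x)}\log G_j .$$
This is a smooth concave program over an explicit polytope. We solve it deterministically in polynomial time to first-order gap $\delta$, which means that
$$\sum_{j\in Y_1}\frac{h^k_j(x)}{\mu^k(x)}\frac{G_j}{G^k_j(x)}\le1+\delta\qquad\text{for all }(\theta,G)\in\mathcal P. \tag{7}$$
Use the multipliers $r^k_j=\rho\,t_j/(\mu^kG_j^k)$. Applying (7) to $G=t(x)/\ell(x)$ gives $\sum_jh^k_jr^k_j\le(1+\delta)\rho\,\ell$. Hence (5) holds.

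*The output.* Define
$$\mu=\frac1K\sum_k\mu^k,\qquad(\bar a,\bar G)=\frac{\sum_k\mu^k\,(\theta^k,G^k)}{\sum_k\mu^k}.$$
These use only the routine's output models and the stored vectors $b(y_j)$, so they need no oracle. By convexity, $(\bar a(x),\bar G(x))\in\mathcal P$ for every $x$. The constraints of $\mathcal P$ and the accuracy of the sample means give item 1.

By Lemma 2 and the concavity of the logarithm, every $j\in Y_1$ satisfies
$$\mathbb E_{q_1}\log\frac{\rho\,t_j}{\mu\,\bar G_j}\le e+O(\delta).$$
Let $\Phi(x,y)$ be the logarithm in item 2. Since $\mu\ge{\rm Unif}/K$, we have $|\Phi|=O(B)$. We may therefore assume $e=O(B)$. Pointwise,
$$\Phi(x,y_j)\le\log\frac{\rho\,t_j}{\mu\,\bar G_j}+2\log m\cdot\mathbf 1[x\text{ irregular}]+m^2\big|\bar G_j-W'(x,y_j)\big| .$$
The irregular strings have $q_1$-mass at most $u(q_1)+3K\sqrt\xi$. Take expectations under $q_1$, multiply by $\beta(y_j)/N$, and sum over $Y_1$. The weights sum to at most $1+\xi$, and the last term contributes at most $Km^3\sqrt\xi\le\delta$.

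Replacing the sample mean by the true mean costs $O(B\xi)$. We obtain
$$\mathbb E_{q_1\otimes\sigma_1}[\beta\,\Phi]\le e+O(\delta+Bu(q_1)).$$
The remaining measure $q_2-\beta\sigma_1$ has mass $u_2$, so it contributes $O(Bu_2)$. ∎

#### The recursion

We construct a routine for each scope $J$ and each $d\le D$. It has an error $e_v$ on every node $v$ with scope $J$ and depth at most $d$.

If $|J|=1$, return the table $g/\sum g$, which has error $0$. If $|J|>1$ and either $d=0$ or $J$ has no split, there is no such node, and we return the uniform distribution. Otherwise, we use the routines of depth $d-1$ as follows.

**One split.** Apply Lemma 3 with $\xi=K^{-100}$. Then apply Lemma 4 twice.

- Apply it to $x$, with $m=M$ and $\sigma_0=\sigma_1=\rho_2$. This gives $\mu_1$ and $W'$.
- Apply it to $y$ and $W'$, with $m=M^2$, tolerance $2M\sqrt\xi$, $\sigma_0$ the sampling distribution of $\mu_1$, and $\sigma_1=\rho_1$. Item 1 of the first application supplies the hypotheses. This gives $\mu_2$ and $W''$.

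Neither factor of $W''$ needs an oracle. Let $Z$ be the mean of $[W'']_{M^4}$ under the samplers of $\mu_1$ and $\mu_2$. Item 1 gives $Z\le1+O(\delta)$. Estimate it by $\hat Z$ to within a factor $e^{\pm\delta}$, and output
$$\hat g(x,y)=\mu_1(x)\,\mu_2(y)\,[W''(x,y)]_{M^4}/\hat Z. \tag{8}$$
To sample, draw from the two samplers and accept with probability $[W'']_{M^4}/M^4\ge M^{-8}$. The slack is at most $(|J_1|-1)\delta+(|J_2|-1)\delta+\delta=(|J|-1)\delta$.

Adding the three likelihood bounds shows that, for nodes $v',v''$ with scopes $J_1,J_2$ and depth at most $d-1$, this routine has error
$$e_{v'}+e_{v''}+O\big(\delta+Bu(q_{v'})+Bu(q_{v''})\big)\quad\text{on }q_{v'}\otimes q_{v''}. \tag{9}$$

**All splits.** Put $g_0=\min\{g,M\rho_J\}$. The set $\{g>g_0\}$ has $\rho_J$-mass at most $1/M$, so
$$\mathbb E_{q_v}\log(g/g_0)\le O(\delta+Bu(q_v)).$$
Run the iteration with one routine for each split, and with $r^k_j=g_0/\mu^k$. Then $\sum_jh^k_jr_j^k=g_0$, so (5) holds. Output $\hat g=\frac1K\sum_k\mu^k$.

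For each product $q_{v'}\otimes q_{v''}$ in the decomposition of $q_v$, apply Lemma 2 to the split $(J_{v'},J_{v''})$. By concavity, the expectation of $\log(g_0/\hat g)$ under this product obeys the bound (9). Averaging over $\omega_v$, we may take
$$e_v=O(\delta+Bu(q_v))+\mathbb E_{\omega_v}\big[e_{v'}+e_{v''}+O\big(Bu(q_{v'})+Bu(q_{v''})\big)\big].$$
Unrolling this along the trace gives $e_v=O(|J_v|\delta+BU(v))$.

**Cost.** At depth $d$, let $E_d$ bound the output's size and its evaluation and sampling times. Let $Q_d$ bound the number of queries to the input, and let $T_d$ bound the remaining training time.

A call makes polynomially many subcalls. Answering one query of a subcall takes polynomial time, polynomially many queries to $g$, and polynomially many evaluations of finished models of depth $d-1$. A finished model never calls the oracle on which it was trained, so costs do not compound across rounds. For some $\Gamma'=K^{O(1)}$, we get
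$$E_d\le \Gamma'(E_{d-1}+1),\quad Q_d\le \Gamma'(Q_{d-1}+1),\quad T_d\le \Gamma'\big(T_{d-1}+(Q_{d-1}+1)(E_{d-1}+1)\big).$$
All three quantities are therefore $K^{O(D)}$. ∎

### A.5 Proofs of Theorems 1 and 2

We prove the bounds with $O(\epsilon)$ in place of $\epsilon$. Rescaling then gives the stated results.

**Lipschitz objectives.** Up to an error $\epsilon$ on probability distributions, each objective has the form $L(g)=\sum_z\ell_z(g(z))$, where $\ell_z$ is convex and $G$-Lipschitz with $1\le G\le n^{O(1)}$. This is immediate for $L_{\rm TV}$ and $-J_{\rm on}$.

In the other two cases, $\ell_z(t)=p(z)\chi(t/p(z))$. For $\chi(s)=(\sqrt s-1)^2$, replace $\chi$ by its tangent line below $s=\epsilon^2$, and take $\ell_z(t)=t$ where $p(z)=0$. For $\chi(s)=s\log s$, use tangent lines below $\epsilon$ and above $e^{V_{\max}}$. Probability distributions never reach the upper range. In all cases, a subgradient of $\ell_z$ can be computed from $p(z)$.

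**Mirror descent.** Suppose the routine of Proposition 3 has error $e$ on a distribution $q'$. Let $s=H\delta\le1$, which bounds its slack. Start from $g_1={\rm Unif}$.

In round $k$, let $f_k(z)$ be a subgradient of $\ell_z$ at $g_k(z)$, and put $Z_k=\sum_zg_ke^{-\eta f_k}$ with $\eta=\epsilon/G^2$. Using rollouts of $g_k$, find $\hat Z_k\in[Z_k,e^{3s}Z_k]$. Let $g_{k+1}$ be the routine's output on $g_ke^{-\eta f_k}/\hat Z_k$.

Since $\sum g_k\le e^s$, and $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\log\hat Z_k\le5s-\eta\langle g_k,f_k\rangle+3\eta^2G^2.$$
Together with the routine's guarantee, this gives
$$\eta\langle g_k-q',f_k\rangle\le\mathbb E_{q'}\log\frac{g_{k+1}}{g_k}+e+5s+3\eta^2G^2 .$$
Sum over $T$ rounds. By convexity, the model $\bar g=\frac1T\sum_{k\le T}g_k$ satisfies
$$L(\bar g)-L(q')\le\frac{H\log|\mathcal A|+1}{\eta T}+\frac{e+5s}\eta+3\eta G^2 .$$
Its sampling distribution $\hat\pi$ is within $O(s)$ of $\bar g$ in $\ell_1$. So if $e,s\le\epsilon^2/G^2$, then $T=n^{O(1)}$ rounds give
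$$L(\hat\pi)\le L(q')+O(\epsilon). \tag{10}$$

**Proof of Theorem 1.** Fix $q\in\Pi(\mathcal I,S)$ within $\epsilon$ of the infimum. In the KL case, also require $L_{\rm KL}(q)\le\kappa$. Take $\epsilon_0=\delta=n^{-c}$ for a large absolute constant $c$, and apply Proposition 2. Enlarge $K$ if Proposition 3 requires it, which can only decrease $U$.

If $1-\alpha\ge\epsilon_0$, the routine has error $O(H\delta+\epsilon_0H\log K)\le\epsilon^2/G^2$ on $q'$. Hence (10) holds, in total time $K^{O(D)}=\exp(O(\log^3H\log^2n))$. The total failure probability is at most $\epsilon$. It remains to compare $q'$ with $q$.

*Total variation.* We have $1-L_{\rm TV}(q)=\sum\min\{p,q\}\le\sum\min\{p,(1-\alpha)q'\}+\epsilon_0$. Hence $L_{\rm TV}(q')\le L_{\rm TV}(q)+\epsilon_0$. If instead $1-\alpha<\epsilon_0$, then $L_{\rm TV}(q)\ge1-2\epsilon_0$, and any output suffices.

*Hellinger distance.* Write $\sqrt{ab}=\sqrt{\min\{a,b\}\max\{a,b\}}$ and apply Cauchy–Schwarz to get
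$$\sum_z\sqrt{p\cdot\alpha q''}\le\sqrt{2\epsilon_0}. \tag{11}$$
Hence $\sum\sqrt{pq}\le\sqrt{1-\alpha}\sum\sqrt{pq'}+\sqrt{2\epsilon_0}$. Since $L_{\rm H}(q)=2-2\sum\sqrt{pq}$, both cases follow as before.

*Reverse KL.* Let $k=L_{\rm KL}(q)\le\kappa$. Since $n\ge e^\kappa$, we may assume $\epsilon_0\le\epsilon^2e^{-2\kappa-5}$. Jensen's inequality and (11) give
$$\sum_z\alpha q''\log\frac{\alpha q''}p\ge\alpha\log\frac{\alpha^2}{2\epsilon_0}.$$
The function $t\log t$ is superadditive, and $(1-\alpha)\log(1-\alpha)\ge-\alpha$. Therefore
$$k\ge(1-\alpha)L_{\rm KL}(q')-\alpha+\alpha\log\frac{\alpha^2}{2\epsilon_0}.$$
If $\alpha>1/2$, the right side is at least $-1+\frac12\log\frac1{8\epsilon_0}>\kappa$, which is impossible. With $r=\sqrt{2\epsilon_0e^{k+1}}\le\epsilon/2$, rearranging gives
$$(1-\alpha)\big(L_{\rm KL}(q')-k\big)\le2\alpha\log(r/\alpha)\le r.$$
So $L_{\rm KL}(q')\le k+\epsilon$.

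*Sampled tokens.* Answer each new prefix with the empirical distribution of $m$ sampled tokens, and store the answer. This simulates exact access to a random expert $\tilde p$ whose whole table could have been drawn in advance. Summing the next-token distances over positions gives $\mathbb E\,D_{\rm TV}(p,\tilde p)\le H\sqrt{|\mathcal A|/m}$. Take $m=n^{O(1)}$, apply the theorem to $\tilde p$, and use Markov's inequality and the triangle inequality. ∎

**Proof of Theorem 2.** Build the references from $\pi^{\rm base}$ in place of $p$, with $\epsilon_0=\delta=(Cn)^{-c}$. If $q\le C\pi^{\rm base}$, then (2) applies to $o=P/C$. So the trace of $q$ has a bad node with probability at most $C\epsilon_0/2$.

For $K\ge3K_0$, the quantity $U(q)$ is at most the expected number of bad nodes, which is at most $HC\epsilon_0$. Thus (10) holds with $q'=q$ and $K=(Cn)^{O(1)}$. The running time is $K^{O(D)}=(Cn)^{O(\log H)}$. ∎

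### A.6 Conditioning the Student

The output is built from tables and uniform distributions by $O(D)$ layers of mixtures and of reweighted products (8). Given an assignment to some positions, we recursively estimate its probability and sample conditionally on it, both with multiplicative error.

For a product, sample both factors conditionally and apply the same rejection step as before. The probability of the assignment is the product of its probabilities under the two factors, times the conditional mean of the weight, divided by $Z$. The weight lies in $[M^{-4},M^4]$, so polynomially many samples estimate these means multiplicatively. For a mixture, reweight the components by their estimated probabilities.

At each layer, the logarithmic error grows by at most a constant factor, plus the new sampling error. Sampling accuracy $\epsilon\,2^{-O(D)}$ therefore gives total error $\epsilon$ with high probability, in time $K^{O(D)}$. This proves the decoding claim in Remark 1.

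For random prompts, replace the student's prompt marginal by the true one. This moves the joint distribution by at most the joint total variation error, so the triangle inequality gives the factor two. ∎
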